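\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\bs{\bar\sigma}
\def\Dg{\mathcal{D}}
\def\TV{d_{\mathrm{TV}}}
\newcommand\ip[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ham}{ham}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sample-Optimal Algorithm for Learning a Simplex under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
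Many data sets consist of convex combinations of unknown sources, so that
the data fill a simplex whose vertices are the sources. With exact
measurements, the simplex can be read off the points nearest its boundary.
Noise blurs that boundary, and the statistical cost of the blurring has been
open. For additive Gaussian noise, the published upper bound on the sample
size grows exponentially with the noise variance, while the lower bound grows
linearly.

We determine this cost up to absolute constants. Let $\sigma$ be the noise
level relative to the spread of the simplex, and let the dimension $d$ exceed
an absolute constant. Recovering the simplex to total variation error $\eps$
takes
\[
\Theta\left(\frac{d^2}{\eps}+\frac{d^3(\sigma+\sigma^6)}{\eps^2}\right)
\]
samples. The upper bound is attained in polynomial time, for every simplex
and with an unknown noise covariance. The lower bound holds already for a
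regular simplex and known spherical noise. The algorithm finds the facets
roughly from third moments. It then sharpens each facet by comparing the
covariance of the data with its covariance under an exponential reweighting,
a comparison in which the noise cancels exactly.
\end{abstract}

\section{Introduction}

A measurement is often a blend of several pure sources. A pixel of a
hyperspectral image mixes the spectra of several materials, and a tissue
sample mixes the profiles of several cell types. The possible blends form a
simplex. \emph{Unmixing} is the task of recovering this simplex when the
proportions are hidden.

In the basic statistical model the proportions are uniformly distributed, so
that the observations are uniform points of an unknown simplex. Such data
carry two kinds of evidence. Their low order moments determine the simplex
and lead to efficient algorithms \citep{AGR13}. The points close to the
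boundary locate the facets much more precisely, and the smallest enclosing
simplex exploits this \citep{Najafi21}.

Additive noise affects the two kinds of evidence differently. Third central
moments are unchanged by Gaussian noise, although they become harder to
estimate. The boundary disappears, since observations now fall on both sides
of every facet. \citet{Saberi23,Saberi25} studied how many samples are then
needed. Their upper and lower bounds are exponentially far apart, and their
estimator is not efficient.

This paper closes the gap with a polynomial time algorithm. The algorithm
reweights the data by an exponential that favors the neighborhood of one
facet. A gentle reweighting measures a third moment, and a steep one measures
the boundary. Choosing the steepest reweighting that the noise permits gives
the optimal rate at every noise level.

\subsection{Summary of Contributions}

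Let $X$ be uniform on a simplex in $\R^d$. We observe $X$ plus independent
Gaussian noise whose covariance is at most $\sigma^2\Cov(X)$. Define
\[
n^*(d,\sigma,\eps):=\frac{d^2}{\eps}+\frac{d^3(\sigma+\sigma^6)}{\eps^2}.
\]
For all $\sigma\ge0$, all $d$ above an absolute constant and all $\eps$ below
an absolute constant, we show that order $n^*$ samples are necessary
(Theorem~\ref{thm:lower}) and sufficient (Theorem~\ref{thm:main}) to recover
the law of $X$ within total variation distance $\eps$. No logarithmic factor
is lost. There are three regimes:
\begin{center}
\begin{tabular}{c|ccc}
noise level & $\sigma\le\eps/d$ & $\eps/d\le\sigma\le1$ & $\sigma\ge1$\\\hline
sample size & $d^2/\eps$ & $d^3\sigma/\eps^2$ & $d^3\sigma^6/\eps^2$
\end{tabular}
\end{center}

The algorithm runs in polynomial time and is not given the noise covariance,
which may be arbitrary subject to the bound above. The lower bound applies to
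estimators that know the covariance and have unlimited time. Thus neither
efficiency nor ignorance of the covariance costs more than a constant factor
in samples.

\subsection{Related Work}

For exact observations, \citet{FJK96} asked whether a simplex can be learned
efficiently, and \citet{AGR13} showed that it can. \citet{Najafi21} proved
that the minimum volume enclosing simplex needs $\tilde O(d^2/\eps)$ samples.
That estimator is hard to compute in general; they and \citet{LGZ26} study
tractable surrogates. The case $\sigma=0$ is included in our theorems, but
our subject is the dependence on $\sigma$.

The closest work concerns spherical Gaussian noise. \citet{Wu22} study
identifiability and likelihood methods in this model. \citet{Saberi23} use
sample compression and Fourier analysis to prove a sample size bound that
contains a factor $\exp(O(d/\mathrm{SNR}^2))$, for simplices satisfying
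regularity conditions. \citet{Saberi25} add a lower bound that is quadratic
in the noise level, together with a term $d/\eps$. Their normalization and
regularity parameters differ from ours, so we compare only the dependence on
the noise. It turns out to be linear for small noise and of sixth order for
large noise. For general convex supports, Gaussian noise permits only
logarithmic rates \citep{BKY21}.

Our first stage is a moment method, and it draws on several sources.
\citet{AFHKL12} showed that a corrected third moment of a Dirichlet vector is
diagonal, and recovered its components by whitening and diagonalizing a
random slice. \citet{AGR13} use the third moment for uniform simplices. Our
analysis of a random slice under spectral norm error is that of
\citet{MSS16} and \citet{SS17}. In independent component analysis,
\citet{AGMS12} and \citet{BRV13} deal with unknown Gaussian noise by
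whitening with fourth cumulants. We whiten with the third cumulant instead,
using a symmetric variant of tensor scaling \citep{BGOWW18}. In view of these
works, some polynomial bound for noisy simplices is to be expected. They do
not give the optimal one, nor a gain from the boundary when the noise is
small.

Our second stage uses the Hessian of the cumulant generating function away
from the origin. \citet{Yeredor00} introduced this statistic for source
separation, and \citet{GVX14} analyzed it at imaginary arguments. It is known
from this line of work that a difference of two such Hessians is free of
Gaussian noise. What we add is to evaluate it far out along the facet
normals, where the weights select a thin layer of the data. The resulting
correction contracts the error at a rate independent of the dimension.

\section{The Noisy Simplex Model}\label{sec:model}

Let $S\subset\R^d$ be a full-dimensional simplex, with $k:=d+1$ vertices, and
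let $X$ be uniform on $S$. We observe independent copies of
\[
Y=X+\xi,\qquad \xi\sim N(0,\Sigma)\ \text{independent of }X.
\]
Both $S$ and $\Sigma$ are unknown. One assumption is made.

\begin{assumption}\label{as:noise}
$\Sigma\preceq\sigma^2\Cov(X)$.
\end{assumption}

\noindent
For spherical noise, $\sigma$ can be taken as the standard deviation of the
noise divided by that of $X$ in its thinnest direction. We write
$\bs:=1+\sigma$. The error of an estimate $\hat S$ is the total variation
distance between the two uniform laws,
\[
\TV(S,\hat S)=1-\frac{\vol(S\cap\hat S)}{\max\{\vol S,\vol\hat S\}}.
\]

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and
$\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $C,c$ and the
notation $O(\cdot)$ stand for absolute constants. Running times count real
arithmetic operations, with elementary functions and eigendecompositions as
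primitives. For a symmetric third order tensor $T$, let $T(x)$ be the matrix
obtained by contracting one index with $x$, and let
$\|T\|_\flat:=\max_{|x|=1}\|T(x)\|_F$. This is the spectral norm of the
$d\times d^2$ flattening of $T$.

\subsection{The Canonical Form}

Let $H:=\{x\in\R^k:\ip{\one,x}=0\}$, let $\Pi$ be the orthogonal projection
onto $H$, and put $\pi_i:=\Pi e_i$. Let $H_i:=\{z\in H:z_i=0\}$, the
orthogonal complement of $\pi_i$ in $H$, and let $\Pi_i$ be the orthogonal
projection of $\R^k$ onto $H_i$. Let $\lambda$ be uniform on
$\{\lambda\ge0:\ip{\one,\lambda}=k\}$. Then $\lambda-\one$ is uniform on the
regular simplex
\[
S_0:=\{x\in H:\ 1+\ip{\pi_i,x}\ge0\ \text{for all } i\}.
\]

\begin{definition}[Canonical coordinates]
Write $X=\E X+L(\lambda-\one)$, where $L:H\to\R^d$ is a linear bijection. The
canonical coordinates of a point $x$ are $L^{-1}(x-\E X)$. In these
coordinates $Y=\lambda-\one+\xi$, where $\xi\sim N(0,\Gamma)$ and
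$\Gamma\preceq\sigma^2\Pi$. A linear functional $w\in\R^d$ becomes
$m=L^\top w\in H$, up to an additive constant. If $W$ has rows
$w_1,\dots,w_k$, we write $M=WL$ for the matrix with rows $m_1,\dots,m_k$.
\end{definition}

These coordinates are used only in the analysis. Finding the facet normals
amounts to finding $W$ for which $M$ is close to $\Pi$.

\subsection{The Dirichlet Weights}

The vector $\lambda/k$ is Dirichlet with all parameters equal to one. Hence,
for each $i$,
\begin{equation}\label{eq:facet}
\lambda-\one=\frac{k}{k-1}(\lambda_i-1)\,\pi_i+R\,\nu,
\qquad R:=\frac{k-\lambda_i}{k-1}\in[0,2].
\end{equation}
Here $\nu\in H_i$ is independent of $\lambda_i$, and on the other $k-1$
coordinates it has the law of $\lambda-\one$ with $k-1$ in place of $k$. The
density of $\lambda_i$ is $\frac{k-1}{k}(1-x/k)^{k-2}$ on $[0,k]$. It is
decreasing, at most $1$, and at least $c$ on $[0,1]$; also
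$\E\lambda_i^p\le p!$. We put $\phi(t):=\log\E e^{-t\lambda_1}$.

The moments below are standard; compare \citet{AFHKL12}. A proof is included
in Appendix~\ref{app:dir}.

\begin{lemma}[Dirichlet moments]\label{lem:dir}
Let $T_0:=\sum_i\pi_i^{\otimes3}$ and $\tau_k:=\frac{2k^2}{(k+1)(k+2)}$. For
every symmetric matrix $A$,
\[
\Cov(\lambda)=\frac{k}{k+1}\Pi,\qquad
\E(\lambda-\one)^{\otimes3}=\tau_kT_0,\qquad
\Var\bigl((\lambda-\one)^\top A(\lambda-\one)\bigr)\le C\|A\|_F^2 .
\]
\end{lemma}

\section{Statistical Limits}

We first ask how many samples any estimator must use. It is enough to
consider rotations of $S_0$. All of them have the same covariance, so
$\Sigma=\sigma^2\Cov(X)$ is one fixed multiple of the identity on $H$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $d_0,\eps_0>0$ for which the following holds.
Let $d\ge d_0$, $0<\eps\le\eps_0$ and $\Sigma=\sigma^2\Cov(X)$. Suppose that,
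for every rotation $O$ of $H$, an estimator using $n$ observations from
$S=OS_0$ has error at most $\eps$ with probability at least $9/10$. Then:
\begin{itemize}
\item (Cost of the Boundary) $n\ge c\,d^2/\eps$.
\item (Cost of the Noise) $n\ge c\,d^3(\sigma+\sigma^6)/\eps^2$.
\end{itemize}
\end{theorem}

Three estimates are needed. Their proofs are in Appendix~\ref{app:lower}.

\begin{lemma}[Separation]\label{lem:sep}
Let $O,O'$ be rotations and $\ell:=\sum_i|O\pi_i-O'\pi_i|$. If $\ell\le c$,
then $\TV(OS_0,O'S_0)\ge c\,\ell$.
\end{lemma}

\begin{lemma}[Information in an exact sample]\label{lem:kl}
For $0<\rho\le c$ there is a density $q$ on $H$ such that
$\mathrm{KL}(\mathrm{Unif}(OS_0)\,\|\,q)\le Ck\rho$ for every rotation $O$
with $\max_i|O\pi_i-\pi_i|\le\rho$.
\end{lemma}

\begin{lemma}[Information in a noisy sample]\label{lem:hell}
Let $\sigma>0$, and let $p_O$ be the density of $Y$ when $S=OS_0$. Then
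\[
\int\bigl(\sqrt{p_O}-\sqrt{p_{O'}}\bigr)^2\le
\frac{C\|O-O'\|_F^2}{\sigma+\sigma^6}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_a:=(e_{2a-1}-e_{2a})/\sqrt2$ for $a\le\lfloor k/2\rfloor$, and let
$D:=\binom{\lfloor k/2\rfloor}{2}$. Put $\rho:=C'\eps/k$, with $C'$ a large
constant, and take $\eps_0$ small in terms of $C'$. For
$\varsigma\in\{\pm1\}^D$ define
\[
A_\varsigma:=\frac{\rho}{\sqrt k}\sum_{a<b}\varsigma_{ab}
\bigl(f_af_b^\top-f_bf_a^\top\bigr),\qquad O_\varsigma:=e^{A_\varsigma}.
\]
Then $|O_\varsigma\pi_i-\pi_i|\le|A_\varsigma\pi_i|\le\rho$ and
$\|A_\varsigma\|\le\rho\sqrt k\le1/4$. By the exponential series,
$\|O_\varsigma-O_{\varsigma'}\|_F$ is within a factor $2$ of
$\|A_\varsigma-A_{\varsigma'}\|_F=\rho\,(8\ham(\varsigma,\varsigma')/k)^{1/2}$,
where $\ham$ is the Hamming distance. Since $\sum_i\pi_i\pi_i^\top=\Pi$,
\[
2k\rho\ \ge\ \sum_i|O_\varsigma\pi_i-O_{\varsigma'}\pi_i|
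\ \ge\ \frac{\|O_\varsigma-O_{\varsigma'}\|_F^2}{2\rho}
\ \ge\ \frac{\rho}{k}\ham(\varsigma,\varsigma').
\]
Lemma~\ref{lem:sep} therefore gives
$\TV(O_\varsigma S_0,O_{\varsigma'}S_0)\ge c\rho\ham(\varsigma,\varsigma')/k$.

Draw $\varsigma$ uniformly, and let $\hat\varsigma$ index the member of the
family nearest to the estimate. When the error is at most $\eps$, this member
is within $2\eps$ of the truth. In that case
$\ham(\hat\varsigma,\varsigma)\le2k^2/(cC')\le D/10$. Hence
\begin{equation}\label{eq:ham}
\E\ham(\hat\varsigma,\varsigma)\le D/5 .
\end{equation}

The signs are independent. Applying Fano's inequality to each of them,
\eqref{eq:ham} shows that the mutual information between $\varsigma$ and the
data is at least $cD$. Adding noise cannot increase this information, so
Lemma~\ref{lem:kl} bounds it by $Cnk\rho$. This proves the first claim.

For the second we use Assouad's argument \citep[Chapter~2]{Tsybakov09}. Let
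$t$ be the largest total variation distance between the laws of the data
under two sign vectors at Hamming distance one. Each sign is misjudged with
probability at least $(1-t)/2$, so \eqref{eq:ham} forces $t\ge3/5$. Squared
Hellinger distance is subadditive over independent samples, so
Lemma~\ref{lem:hell} gives $t^2\le Cn\rho^2/(k(\sigma+\sigma^6))$.
Substituting the value of $\rho$ finishes the proof.
\end{proof}

\section{Tilted Covariance Analysis}

We now estimate the facet normals. A first stage brings them within a small
constant $\eta$ of the truth. A second stage halves the error, and can be
repeated. The number $\eta$ is a sufficiently small absolute constant, fixed
by the proof of Theorem~\ref{thm:round}. Constants written $C$, $c$ or
$O(\cdot)$ do not depend on it; those written $C_\eta$ may.

Observations are drawn in independent triples $(Y,Y',Y'')$. The vector
$2Y-Y'-Y''$ has mean zero and covariance $6\Cov(Y)$. In canonical coordinates
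its third moment is $6\tau_kT_0$, whatever the noise covariance.

Both stages read off the diagonal of a matrix in an approximate basis. If $V$
has rows $v_1,\dots,v_k$ and $B$ is symmetric, let
$\Dg_V(B):=(v_j^\top Bv_j)_{j\le k}$. Then
\begin{equation}\label{eq:diag}
|\Dg_V(B)|\le\|V\|^2\|B\|_F,\qquad
|\Dg_V(B)-\Dg_\Pi(B)|\le(\|V\|+1)\,\|B\|_F\,\max_j|v_j-\pi_j| .
\end{equation}
The first bound holds because $\Dg_V(B)$ is the diagonal of $VBV^\top$. For
the second, write the $j$-th entry of the difference as
$(v_j-\pi_j)^\top B(v_j+\pi_j)$. We also have
$T_0(x)=\Pi\diag(x)\Pi$ for $x\in H$, and
$(\Pi_{ij})^2=(1-2/k)\delta_{ij}+1/k^2$. Consequently
\begin{equation}\label{eq:T0}
\Dg_\Pi(T_0(x))=(1-2/k)\,x,\qquad \|T_0(x)\|_F^2=(1-2/k)\,|x|^2 .
\end{equation}

\subsection{Coarse Recovery from Third Moments}

When the noise is large, the covariance of $Y$ says little about that of $X$.
Algorithm~\ref{alg:coarse} then whitens by balancing the third moment.
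The constants $C_1,\dots,C_4$ in it are large absolute constants, chosen in
that order. Here and below, an algorithm stops if a step is undefined or
exceeds its stated time bound. This happens only on the failure events.

\begin{algorithm}[t]
\caption{Coarse recovery}\label{alg:coarse}
{\bf Input:} the noise level $\sigma$; a small constant $\kappa$.
\begin{enumerate}
\item {\bf Average:} Draw $\lceil C_1\kappa^{-2}\bs^6d^2\rceil$ triples if
$\sigma\le\kappa$, and $d$ times as many otherwise. With $x=2Y-Y'-Y''$, let
$\hat C$ and $\hat T$ be the averages of $xx^\top/6$ and
$x^{\otimes3}/(6\tau_k)$.

\item {\bf Whiten:} Set $P=\hat C^{-1/2}$. Define the symmetric matrix $G_P$ by
\[
z^\top G_Pz=\|(P^{\otimes3}\hat T)(z)\|_F^2\big/(1-2/k).
\]
If $\sigma>\kappa$, repeat $P\leftarrow G_P^{-1/6}P$ while
$\|G_P-I\|_F>\kappa$. Put $\tilde T=P^{\otimes3}\hat T$, and multiply all
later observations by $P$.

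\item {\bf Slice:} For $\lceil k^{C_2/\kappa^2}\rceil$ standard Gaussian
vectors $g$, list a unit eigenvector for the largest eigenvalue of
$\tilde T(g)$, with both signs. Keep those $v$ with
$v^\top\tilde T(v)v\ge1-C_3\kappa$. Let $v_1',\dots,v_k'$ be a maximal
$\frac12$-separated subset of them.

\item {\bf Reconstruct:} Find $V$ with $\|V\|\le2$ and rows satisfying
$|v_i-v_i'|\le C_4\sqrt\kappa$. Return the matrix $W^0$ with rows
$\tilde T(v_i)v_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Coarse recovery]\label{thm:coarse}
Let $\kappa=c\eta^2$ and $d\ge1/\kappa$. Algorithm~\ref{alg:coarse} uses at
most $C_\eta\bigl(d^2+d^3(\sigma+\sigma^6)\bigr)$ samples and polynomial
time. With probability at least $0.95$, in the coordinates it produces:
\begin{itemize}
\item (Conditioning) The singular values of $L$ lie in $[1/2,2]$.
\item (Normals) After relabeling the vertices, $M^0:=W^0L$ satisfies
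$\|M^0-\Pi\|\le\eta/4$.
\end{itemize}
\end{theorem}

The first two steps are covered by the next lemma, which is proved in
Appendix~\ref{app:white}.

\begin{lemma}[Whitening]\label{lem:white}
Let $\kappa\le c$ and $d\ge1/\kappa$. With probability at least $0.98$, all
of the following hold. In canonical coordinates,
$\|\hat T-T_0\|_\flat\le\kappa$. The loop in Step~2 ends within
$Cd(1+\log\bs)/\kappa^2$ iterations. The singular values of $PL$ are
$1+O(\kappa)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
If $\sigma>\kappa$, then $\bs^6\le C_\eta(\sigma+\sigma^6)$; this gives the
sample count. Assume the event of Lemma~\ref{lem:white}. Steps 3 and 4
commute with isometries, so we may identify the whitened space with $H$ in
such a way that $\|L-I\|\le C\kappa$. Then
$\|\tilde T-T_0\|_\flat\le C\kappa$.

Fix $i$, and write $g=s\pi_i/|\pi_i|+g'$ with $g'\in H_i$. For an orthonormal
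basis $(f_a)$ of $H_i$ we have
$\|\sum_a\tilde T(f_a)^2\|\le\|\tilde T\|_\flat^2\le4$. By
Lemma~\ref{lem:series}, $\|\tilde T(g')\|\le C\sqrt{\log k}$ with probability
at least $1/2$. Independently, $s\ge\sqrt{\log k}/\kappa$ with probability at
least $k^{-C/\kappa^2}$. Since $T_0(\pi_i)=\pi_i\pi_i^\top-\Pi/k$, the two
events together give
\[
\|\tilde T(g)/s-\pi_i\pi_i^\top\|\le C\kappa .
\]
The top eigenvector is then within $C\kappa$ of $\pm\pi_i$. So, with
probability at least $0.99$, the list contains a vector within $C\kappa$ of
each $\pi_i$, and all such vectors are kept.

Conversely, a kept vector satisfies
$\max_jv_j\ge\sum_jv_j^3\ge1-C\kappa$. It is therefore within
$C\sqrt\kappa$ of some $\pi_j$. Hence the separated subset has exactly $k$
members, and after relabeling $|v_i'-\pi_i|\le C\sqrt\kappa$.

Step 4 is a convex feasibility problem, and $V=\Pi$ satisfies it with
constant slack. Thus a solution is found in polynomial time. For $x\in H$,
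\eqref{eq:diag} and \eqref{eq:T0} give
\[
W^0x=\Dg_V(\tilde T(x))=\Dg_\Pi(T_0(x))+O(\sqrt\kappa)|x|
=x+O(\sqrt\kappa)|x| .
\]
Hence $\|W^0L-\Pi\|\le C\sqrt\kappa\le\eta/4$.
\end{proof}

\subsection{Refinement by Tilting}

The length of a normal does not affect the facet, so we separate errors of
direction from errors of scale.

\begin{definition}[Accuracy]
The matrix $W$ is \emph{$\rho$-accurate} if, for each $i$,
\[
m_i=s_i(\pi_i+u_i)\quad\text{with}\quad
s_i\in[1/2,2],\quad u_i\in H_i,\quad |u_i|\le\rho .
\]
\end{definition}

\noindent
Projecting on $\pi_i$ and on $H_i$ shows that, for $s\in[3/4,5/4]$,
\begin{equation}\label{eq:ac}
|m_i-s\pi_i|\le r\le1/10\quad\Longrightarrow\quad
|s_i-s|\le2r,\quad |u_i|\le2r .
\end{equation}
In particular $W^0$ is $\eta$-accurate.

A round at accuracy $\rho\le\eta$ and confidence $\delta$ uses the parameters
\begin{equation}\label{eq:par}
\omega:=\min\Bigl\{\frac1\sigma,\frac\eta\rho\Bigr\},\qquad
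\zeta:=(1+\omega)\rho\le2\eta,\qquad
N:=\Bigl\lceil\frac{\bs^4(1+\omega)(k+\log(1/\delta))}{(\eta\omega\rho)^2}\Bigr\rceil .
\end{equation}
The weights will concentrate on a layer of width about $1/\omega$ along a
facet. The choice of $\omega$ keeps this layer at least as wide as the noise
and the current error. We write $\hat\E$ for the mean estimator of
Lemma~\ref{lem:mean}. Each step that uses it draws $N$ fresh triples.

\begin{algorithm}[t]
\caption{One round of refinement}\label{alg:round}
{\bf Input:} the matrices $W^0$ and $W$; the numbers $\sigma,\rho,\delta$.
\begin{enumerate}
\item {\bf Rescale:} With $\gamma_k=6\tau_k(k-1)(k-2)/k^2$, set
\[
w_i\leftarrow w_i\Bigl(\gamma_k\big/\hat\E\bigl[\ip{w_i,2Y-Y'-Y''}^3\bigr]\Bigr)^{1/3}.
\]

\item {\bf Project:} Replace $W$ by any $W'$ with $\|W'-W^0\|\le6\eta$ and
$|w_i'-w_i|\le5\rho$ for all $i$.

\item {\bf Tilt:} Let $y=WY$, $y'=WY'$ and $y''=WY''$. For each $i$, put
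$\Omega_i=e^{-\omega y_i}$ and compute the vector
\[
\hat D^{(i)}=
\frac{\hat\E\bigl[\Omega_i\,((y-y')^2-(y''-y')^2)\bigr]}{\hat\E[\Omega_i]}
-\biggl(\frac{\hat\E[\Omega_i\,(y-y')]}{\hat\E[\Omega_i]}\biggr)^2 ,
\]
where squares are taken entrywise.

\item {\bf Correct:} Return the matrix with rows
$w_i+\frac1{2\omega}W^\top\Pi_i\hat D^{(i)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Refinement]\label{thm:round}
Assume the hypotheses and conclusions of Theorem~\ref{thm:coarse}, and let
$W$ be $\rho$-accurate with $\rho\le\eta$.
\begin{itemize}
\item (Scale) With probability at least $1-k\delta$, Step~1 of
Algorithm~\ref{alg:round} leaves each $u_i$ unchanged and achieves
$|s_i-1|\le\zeta$.
\item (Contraction) With probability at least $1-4k\delta$, the output is
$\rho/2$-accurate.
\end{itemize}
\end{theorem}

For $\theta\in H$, let $\E_\theta$ and $\Cov_\theta$ refer to the law of the
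canonical $Y$ reweighted by $e^{-\ip{\theta,Y}}$. The copies $Y'$ and $Y''$
are not reweighted. Expanding the squares shows that Step~3 estimates
\[
D^{(i)}:=\Dg_M\bigl(\Cov_{\omega m_i}(Y)-\Cov(Y)\bigr).
\]
The central fact is that this vector displays the error $u_i$.

\begin{lemma}[Tilted covariance]\label{lem:tilt}
Let $\theta=t\pi_i+z$, with $t\ge0$, $z\in H_i$ and $|z|\le c$. Then
\begin{align*}
\log\E e^{-\ip{\theta,Y}}&=t+\phi(t)+\tfrac12\theta^\top\Gamma\theta+O(|z|^2),\\
\Cov_\theta(Y)-\Cov(Y)&=a\,\pi_i\pi_i^\top+b\,\Pi-K+F .
\end{align*}
Here $|a|+k|b|\le C\min\{t,1\}$, $\|K\|_F\le C|z|$ and $\|F\|_F\le C|z|^2$.
Moreover $\Pi_i\Dg_\Pi(K)=\beta z$ for a scalar $\beta=2+O(1/k)$.
\end{lemma}

\begin{lemma}[Sampling error]\label{lem:samp}
Use the parameters \eqref{eq:par}, and let $W$ be $24\rho$-accurate. Fix $i$.
\begin{enumerate}
\item For $t\in\{\omega,2\omega\}$, with probability at least $1-\delta$,
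$\hat\E e^{-ty_i}/\E e^{-ty_i}=1+O(\eta\omega\rho)$.
\item If $\|M\|\le2$, then with probability at least $1-3\delta$,
$|\hat D^{(i)}-D^{(i)}|\le C\eta\omega\rho$.
\end{enumerate}
\end{lemma}

Appendices~\ref{app:tilt} and~\ref{app:samp} contain the proofs.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Step 1.} For $u\in H_i$,
\[
\sum_j(\pi_i+u)_j^3=\frac{(k-1)(k-2)}{k^2}+\sum_ju_j^3-\frac3k|u|^2 .
\]
The quantity being estimated therefore has mean
$\gamma_ks_i^3(1+O(\rho^2))$. Its variance is at most $C\bs^6$, by
Lemma~\ref{lem:lc}. By Lemma~\ref{lem:mean}, the estimation error is at most
$C\eta\bs\omega\rho\le C\eta\zeta$, where we used $\sigma\omega\le1$. The new
scale is $1+O(\rho^2+\eta\zeta)=1+O(\eta\zeta)$, which gives the first claim.

\emph{Step 2.} Consider the matrix whose canonical rows are $s_i\pi_i$. Since
$\|L^{-1}\|\le2$, it is within $4.5\eta$ of $W^0$, and its rows are within
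$4\rho$ of those of $W$. So this convex problem is feasible with slack. Any
solution has canonical rows within $12\rho$ of $s_i\pi_i$. By \eqref{eq:ac},
after Step~2,
\begin{equation}\label{eq:inv}
|u_i|\le24\rho,\qquad |m_i-\pi_i|\le13\zeta,\qquad
\|\Delta\|\le13\eta,\quad\text{where }\Delta:=M-\Pi .
\end{equation}

\emph{Step 3.} Apply Lemma~\ref{lem:tilt} with $t=\omega s_i$ and
$z=\omega s_iu_i$, so that $|z|\le C\omega\rho\le C\eta$. We bound the
contribution of each term to $\Pi_iD^{(i)}$. Note that $\Pi_i$ annihilates
$\one$ and $e_i$, that $k^{-1/2}\le\eta$, and that
$\min\{\omega,1\}\zeta\le2\omega\rho$.

For $j\ne i$, the $j$-th entry of $\Dg_M(\pi_i\pi_i^\top)$ is
$k^{-2}+\Delta_{ji}(\Delta_{ji}-2/k)$. By \eqref{eq:inv}, each $\Delta_{ji}$
is $O(\zeta)$, and the $i$-th column of $\Delta$ has norm $O(\eta)$. Hence
\[
|a\,\Pi_i\Dg_M(\pi_i\pi_i^\top)|\le C|a|\,\zeta\,(\eta+k^{-1/2})
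\le C\eta\omega\rho .
\]
The entries of $\Dg_M(\Pi)$ are $|m_j|^2=1-1/k+O(\zeta)$, so
\[
|b\,\Pi_i\Dg_M(\Pi)|\le C|b|\,\zeta\sqrt k\le C\eta\omega\rho .
\]
By \eqref{eq:diag}, $|\Dg_M(F)|\le C|z|^2$ and
$|\Dg_M(K)-\Dg_\Pi(K)|\le C\zeta|z|$, and both are $O(\eta\omega\rho)$.
Together with Lemma~\ref{lem:samp}, this yields
\[
x:=\frac1{2\omega}\Pi_i\hat D^{(i)}=-s_iu_i+O(\eta\rho)
\]
in Euclidean norm.

\emph{Step 4.} The new canonical row is
\[
m_i+M^\top x=s_i\pi_i+(s_iu_i+x)+\Delta^\top x=s_i\pi_i+O(\eta\rho).
\]
For small $\eta$, \eqref{eq:ac} shows that the output is $\rho/2$-accurate.
The round calls $\hat\E$ a total of $4k$ times.
\end{proof}

\begin{remark}[The two powers of $\sigma$]
The signal in an entry of $D^{(i)}$ is about $2\omega u_{ij}$, and one sample
measures it with variance of order $\bs^4(1+\omega)$. At $\omega=1/\sigma$,
the ratio $\bs^4(1+\omega)/\omega^2$ is of order $\sigma+\sigma^6$. This
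matches Lemma~\ref{lem:hell}.
\end{remark}

\begin{remark}[Why variances are used]
The tilted mean also responds to $u_i$. But it contains the unknown term
$-\Gamma\theta$, whereas tilting leaves a Gaussian covariance unchanged.
\end{remark}

\section{Sample Complexity}

It remains to repeat the refinement and to place each facet along its normal.

\begin{algorithm}[t]
\caption{Learning a noisy simplex}\label{alg:full}
{\bf Input:} the noise level $\sigma$; the target error $\eps$.
\begin{enumerate}
\item {\bf Initialize:} Run Algorithm~\ref{alg:coarse} to get $P$ and $W^0$,
and set $W=W^0$. Let $\rho_*$ be the largest of $\eta,\eta/2,\eta/4,\dots$
that is at most $c\eps/k$.

\item {\bf Refine:} For $\rho=\eta,\eta/2,\dots,2\rho_*$, update $W$ by
Algorithm~\ref{alg:round} with $\delta=\rho_*/(1000k\rho)$.

\item {\bf Locate:} Take $\rho=\rho_*$ and $\delta=1/(1000k)$ in
\eqref{eq:par}, and perform Step~1 of Algorithm~\ref{alg:round}. With
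$\hat\Lambda_i(t)=\log\hat\E e^{-t\ip{w_i,Y}}$, set
\[
\hat o_i=\frac{4\phi(\omega)-\phi(2\omega)-4\hat\Lambda_i(\omega)+\hat\Lambda_i(2\omega)}{2\omega}.
\]

\item {\bf Reconstruct:} Return
$\hat S=\{x\in\R^d:\ip{w_i,Px}\ge\hat o_i\text{ for all }i\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Sample complexity]\label{thm:main}
Let $d\ge d_0$, for an absolute constant $d_0$, and let $\eps\in(0,1)$. Under
Assumption~\ref{as:noise}, Algorithm~\ref{alg:full} has the following
properties.
\begin{itemize}
\item (Recovery) With probability at least $9/10$, $\hat S$ is a simplex and
$\TV(S,\hat S)\le\eps$.
\item (Efficiency) It uses at most $Cn^*(d,\sigma,\eps)$ samples, and time
polynomial in this number.
\end{itemize}
\end{theorem}

We convert errors in the facets into total variation by the following lemma,
proved in Appendix~\ref{app:rec}.

\begin{lemma}[Reconstruction]\label{lem:rec}
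Let $u_i\in H_i$ and $b_i\in\R$ satisfy $|u_i|,|b_i|\le r\le c/k$. Then
\[
\{x\in H:1+\ip{\pi_i+u_i,x}+b_i\ge0\text{ for all }i\}
\]
is a simplex within total variation distance $Ckr$ of $S_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The failure probabilities of all calls to $\hat\E$ add up to less than
$0.02$. By Theorems~\ref{thm:coarse} and~\ref{thm:round}, we may therefore
assume that in Step~3 we have $|u_i|\le\rho$ and $|s_i-1|\le\zeta$, with
$\rho=\rho_*$, and that the first part of Lemma~\ref{lem:samp} holds.

In whitened coordinates, define $o_i$ by
$\ip{w_i,X}=o_i+s_i(\lambda_i+\ip{u_i,\lambda})$. For $0\le t\le2\omega$,
Lemma~\ref{lem:tilt} gives
\[
\Lambda_i(t):=\log\E e^{-t\ip{w_i,Y}}
=-to_i+\phi(ts_i)+\tfrac12t^2m_i^\top\Gamma m_i+O(\omega^2\rho^2).
\]
The noise term cancels in $4\Lambda_i(\omega)-\Lambda_i(2\omega)$. By
\eqref{eq:phi} in the appendix,
$|\phi(ts_i)-\phi(t)|\le C\min\{\omega,1\}\zeta\le C\omega\rho$. The sampling
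error in $\hat\Lambda_i$ is also $O(\omega\rho)$. Thus
$|\hat o_i-o_i|\le C\rho_*$. Lemma~\ref{lem:rec}, with
$b_i=(o_i-\hat o_i)/s_i$, shows that $\TV(S,\hat S)\le Ck\rho_*\le\eps$.

To count samples, note that $\omega=1/\sigma$ if $\sigma\ge1$, and that
$\omega\ge1$ otherwise. In both cases
$\bs^4(1+\omega)/\omega^2\le C_\eta(\rho+\sigma+\sigma^6)$. At
$\rho=2^j\rho_*$ we have $\log(1/\delta)\le C(k+j)$. Steps 2 and 3 therefore
use at most
\[
C_\eta\sum_{j\ge0}(k+j)\Bigl(\frac1{2^j\rho_*}+\frac{\sigma+\sigma^6}{4^j\rho_*^2}\Bigr)
\le C_\eta\Bigl(\frac{k^2}\eps+\frac{k^3(\sigma+\sigma^6)}{\eps^2}\Bigr)
\]
samples. Step 1 obeys the same bound, and $\eta$ is an absolute constant. The
computation consists of linear algebra, calls to $\hat\E$, and semidefinite
feasibility problems with slack of order at least $\rho_*$. The function
$e^\phi$ is the integral of a polynomial times an exponential, and has a
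closed form.
\end{proof}

\begin{remark}[Unknown noise level]
Only an upper bound on $\sigma$ is used. Given $n$ samples and a target
$\eps$, one can run the algorithm with the largest $\sigma$ for which
$Cn^*(d,\sigma,\eps)\le n$. It then succeeds whenever $n$ is large enough for
the true noise level.
\end{remark}

\section{Discussion: Noise}

Noise begins to matter at $\sigma\approx\eps/d$, far below the scale on which
it changes the covariance appreciably. The reason is that total variation
error $\eps$ requires a typical facet to be located within about $\eps/d$.
Beyond that level, the layer of width $\sigma$ along a facet holds a fraction
$\sigma$ of the data, and each of its points carries information of order
$\sigma^{-2}$. Once $\sigma$ exceeds one there is no such layer, and the
information is of the order of that in the third moment.

Our guarantees have two limitations. First, the exponent in the running time
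is large, because of the number of slices in Algorithm~\ref{alg:coarse}.
Second, we assume $d\ge d_0$. Some restriction of this kind is inherent in
the use of third moments: $T_0$ vanishes for $d=1$, and for $d=3$ it is
preserved by a continuous group of linear maps. We make no claim about the
rates in small dimensions.

\appendix

\section{Analysis of the Dirichlet Weights}

In the appendices, $\|f\|_p$ denotes the $L^p$ norm of a random variable.

\subsection{The proof of Lemma~\ref{lem:dir}}\label{app:dir}

\begin{proof}
Let $Z$ have $k$ independent standard exponential entries, with average
$\bar Z$. Then $Z=\bar Z\lambda$ with $\bar Z$ independent of $\lambda$, and
so $\Pi(Z-\one)=\bar Z(\lambda-\one)$. The left side has second moment $\Pi$
and third moment $2T_0$. Dividing by $\E\bar Z^2=(k+1)/k$ and by
$\E\bar Z^3=(k+1)(k+2)/k^2$ gives the first two claims.

Let $Q=(\lambda-\one)^\top A(\lambda-\one)$. Conditioning on $\lambda$ shows
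that $\Var Q\le\Var(\bar Z^2Q)$. Now $\bar Z^2Q$ is the quadratic form of
$\Pi A\Pi$ in independent centered variables with bounded fourth moments, so
its variance is at most $C\|A\|_F^2$.
\end{proof}

\subsection{Tilting along an exact normal}

Fix $i$, and let $\E_t$, $\Var_t$, $\Cov_t$ refer to the law of $\lambda$
reweighted by $e^{-t\lambda_i}$, where $t\ge0$. This law is log-concave. The
reweighting changes only the law of $\lambda_i$ in \eqref{eq:facet}, and
makes $\lambda_i$ stochastically smaller. Because the original density is
decreasing, $\lambda_i$ is also dominated by an exponential variable of rate
$t$. With the bounds on that density, we get
\begin{equation}\label{eq:phi}
\E_t\lambda_i^p\le p!,\qquad
|\phi'(t)|=\E_t\lambda_i\le\min\{1,1/t\},\qquad
\frac c{1+t}\le e^{\phi(t)}\le\frac2{1+t}.
\end{equation}
Write
\[
U:=\lambda-\E_t\lambda=\alpha\pi_i+R\nu,\qquad
\alpha:=\frac k{k-1}(\lambda_i-\E_t\lambda_i).
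\]

\begin{lemma}\label{lem:base}
We have $\Cov_t(\lambda)-\Cov(\lambda)=a\pi_i\pi_i^\top+b\Pi$ with
$|a|+k|b|\le C\min\{t,1\}$. For every symmetric $A$,
$\Var_t(U^\top AU)\le C\|A\|_F^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dir},
\[
\Cov_t(\lambda)=\E_t[\alpha^2]\,\pi_i\pi_i^\top+\frac{k-1}k\,\E_t[R^2]\,\Pi_i,
\qquad \Pi_i=\Pi-\frac k{k-1}\pi_i\pi_i^\top .
\]
For $p\le2$, both $\E_t\lambda_i^p$ and its derivative
$-\Cov_t(\lambda_i^p,\lambda_i)$ are bounded. Hence
$|\E_t\lambda_i^p-\E\lambda_i^p|\le C\min\{t,1\}$. Also $k(R^2-1)$ is a
quadratic in $\lambda_i$ with bounded coefficients. The first claim follows.

For the second, let $Q=\nu^\top A\nu$, so that
\[
U^\top AU=\alpha^2\pi_i^\top A\pi_i+2\alpha R\,\pi_i^\top A\nu+R^2Q .
\]
The first two terms have second moment at most $C\|A\|^2$. For the last,
$\Var_t(R^2Q)=\E_t[R^4]\Var Q+\Var_t(R^2)(\E Q)^2$. Here
$\Var Q\le C\|A\|_F^2$, $\Var_t(R^2)\le C/k^2$ and $(\E Q)^2\le k\|A\|_F^2$.
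\end{proof}

\subsection{The proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

\begin{proof}
After reweighting, $\lambda$ and $\xi$ remain independent, and
$\xi\sim N(-\Gamma\theta,\Gamma)$. Thus
$\Cov_\theta(Y)-\Cov(Y)=\Cov_\theta(\lambda)-\Cov(\lambda)$.

Under $\E_t$, the variable $\ip{z,\lambda}=\ip{z,U}=R\ip{z,\nu}$ is centered
and log-concave, with variance $O(|z|^2)$. Use Lemma~\ref{lem:lc} and
$|e^{-x}-1+x|\le x^2e^{|x|}$. This gives $\E_te^{-\ip{z,U}}=1+O(|z|^2)$,
which proves the first formula. It also shows that the density of $\lambda$
under $\E_\theta$, relative to its law under $\E_t$, is
\begin{equation}\label{eq:dens}
\varrho=1-\ip{z,U}+r,\qquad \E_tr=0,\qquad \|r\|_2\le C|z|^2 .
\end{equation}
Therefore $\Cov_\theta(\lambda)=\Cov_t(\lambda)-K+F$, where
\[
K:=\E_t[\ip{z,U}UU^\top],\qquad
F:=\E_t[rUU^\top]-\E_t[\varrho U]\,\E_t[\varrho U]^\top .
\]
If $f$ is centered, then Lemma~\ref{lem:base} and Cauchy--Schwarz give
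$\|\E_t[fUU^\top]\|_F\le C\|f\|_2$ and $|\E_t[fU]|\le C\|f\|_2$. The bounds
on $K$ and $F$ follow.

Finally, for $j\ne i$ we have $U_j=R\nu_j-\alpha/k$. By Lemma~\ref{lem:dir},
\[
\pi_j^\top K\pi_j=\E_t\bigl[R\ip{z,\nu}U_j^2\bigr]
=\Bigl(\E_t[R^3]\,\tau_{k-1}\Bigl(1-\frac2{k-1}\Bigr)
-\frac{2(k-1)}{k^2}\,\E_t[\alpha R^2]\Bigr)z_j .
\]
The coefficient does not depend on $j$, and it equals $2+O(1/k)$.
\end{proof}

\section{Sample Complexity Analysis}

\subsection{Whitening Accuracy}\label{app:white}

We work in canonical coordinates, so that $P$ now stands for $PL$.

\begin{lemma}\label{lem:mom}
If $\hat C$ and $\hat T$ are computed from $N\ge d^2$ triples, then
\[
\E\|\hat C-\Cov(Y)\|_F^2\le C\bs^4d^2/N,\qquad
\E\|\hat T-T_0\|_\flat^2\le C\bs^6d^2/N .
\]
\end{lemma}

\begin{proof}
The vectors $x_1,\dots,x_N$ are centered and log-concave, with covariance at
most $6\bs^2I$. By Lemma~\ref{lem:lc}, for each fixed $p$, the $L^p$ norms of
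$|x_1|$ and $\ip{x_1,x_2}$ are $O(\bs\sqrt d)$ and $O(\bs^2\sqrt d)$
respectively. The first claim is immediate.

Let $Z_a$ be the matrix $x_a(x_a\otimes x_a)^\top$ minus its mean. Then
\[
\Bigl\|\sum_aZ_a\Bigr\|^2\le\Bigl\|\sum_aZ_aZ_a^\top\Bigr\|
+\Bigl\|\sum_{a\ne b}Z_aZ_b^\top\Bigr\|_F .
\]
We have $\E Z_1Z_1^\top\preceq\E|x_1|^4x_1x_1^\top\preceq C\bs^6d^2I$ and
$\E\|Z_1Z_1^\top\|_F^2\le C\bs^{12}d^6$. So the first term has expectation at
most $C\bs^6(Nd^2+\sqrt N d^3)\le C\bs^6Nd^2$. In the second term, summands
that belong to different unordered pairs are uncorrelated. Centering does not
increase second moments, so
\[
\E\|Z_1Z_2^\top\|_F^2\le\E\bigl[|x_1|^2|x_2|^2\ip{x_1,x_2}^4\bigr]
\le C\bs^{12}d^4 .
\]
The second term thus also has expectation at most $C\bs^6Nd^2$. Divide by
$N^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
By Lemma~\ref{lem:mom} and Markov's inequality, with probability $0.98$ both
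errors are at most $\kappa$ when $\sigma\le\kappa$, and at most
$\kappa/\sqrt d$ otherwise. In the first case $\|\hat C-I\|\le3\kappa$, and
we are done.

In the second case $\|\hat T-T_0\|_F\le\kappa$. Put
$\mathcal T:=\hat T/\sqrt{1-2/k}$. By \eqref{eq:T0},
$\|G_I-I\|_F\le C\kappa$. In particular the flattening of $\mathcal T$ has
full rank, and $G_P$ is invertible whenever $P$ is. Consider the potential
\[
f(P):=\|P^{\otimes3}\mathcal T\|_F^2-6\log|\det P| .
\]
Multiplying $P$ on the left by an isometry changes neither $f(P)$ nor
$\|G_P-I\|_F$.

\emph{Convexity.} By the polar decomposition, it is enough to study
$P=e^{tA}$ with $t\ge0$ and $A$ symmetric on $H$, $\|A\|_F=1$. Let
$\mathcal A:=A\otimes I\otimes I+I\otimes A\otimes I+I\otimes I\otimes A$ and
$h(t):=f(e^{tA})$. Then
\[
h'(t)=6\tr\bigl((G_{e^{tA}}-I)A\bigr),\qquad
h''(t)=4\|e^{t\mathcal A}\mathcal A\mathcal T\|_F^2
\ge4e^{-6t}\|\mathcal A\mathcal T\|_F^2 .
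\]
View $A$ as a $k\times k$ matrix with $A\one=0$. Then
\[
\|\mathcal AT_0\|_F^2
=3\sum_{i,j}(\Pi_{ij})^2(A^2)_{ij}+6\sum_{i,j}\Pi_{ij}(A_{ij})^2
\ge3\Bigl(1-\frac2k\Bigr)-\frac6k .
\]
So $\|\mathcal A\mathcal T\|_F\ge1$, and
$h'(t)\ge-C\kappa+c\min\{t,1\}$. This has two consequences. First, $f\ge-1$
everywhere. Second, if $\|G_P-I\|_F\le\kappa$, then $h'(t)\le6\kappa$ and so
$t\le C\kappa$. Thus the singular values of $P$ are $1+O(\kappa)$ when the
loop ends.

\emph{Progress.} Let $r_1,\dots,r_d$ be the eigenvalues of $G_P$, and let
$T_{abc}$ be the entries of $P^{\otimes3}\mathcal T$ in an eigenbasis. Before
an update, the squared norm of this tensor is $\sum_ar_a$. After the update,
by the arithmetic--geometric mean inequality and symmetry, it is
\[
\sum_{a,b,c}\frac{T_{abc}^2}{(r_ar_br_c)^{1/3}}
\le\sum_{a,b,c}\frac{T_{abc}^2}{r_a}=d .
\]
So $f$ decreases by at least $\sum_a(r_a-1-\log r_a)\ge c\kappa^2$. Initially
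$f\le Cd(1+\log\bs)$, because $\frac12I\preceq\hat C\preceq2\bs^2I$. This
bounds the number of iterations.
\end{proof}

\subsection{Accuracy of the Tilted Moments}\label{app:samp}

\begin{lemma}\label{lem:second}
Let $\theta$ be as in Lemma~\ref{lem:tilt}, with $\sigma|\theta|\le16$. Then,
for every symmetric $A$,
\[
\E_\theta[YY^\top]\preceq C\bs^2\Pi,\qquad
\E_\theta\bigl(Y^\top AY-\E[Y^\top AY]\bigr)^2\le C\bs^4\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\E$ refer to the log-concave law in which $\lambda$ is distributed
as under $\E_t$ and, independently, $\xi\sim N(-\Gamma\theta,\Gamma)$. For a
polynomial $f$ of degree at most two, \eqref{eq:dens} and Lemma~\ref{lem:lc}
give $\E_\theta f^2\le\|\varrho\|_2(\tilde\E f^4)^{1/2}\le C\tilde\E f^2$. It
therefore suffices to prove the bounds under $\tilde\E$.

Under this law $Y=\bar y+U+\xi_0$, with $\xi_0\sim N(0,\Gamma)$ and
$|\bar y|\le C+\sigma^2|\theta|\le C\bs$. The first bound follows. Expand
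$Y^\top AY$ in these three summands. Each resulting term has variance at most
$C\bs^4\|A\|_F^2$; for $U^\top AU$ this is Lemma~\ref{lem:base}. Finally,
\[
\tilde\E[Y^\top AY]-\E[Y^\top AY]
=\bar y^\top A\bar y+\tr\bigl(A(a\pi_i\pi_i^\top+b\Pi)\bigr)=O(\bs^2\|A\|_F).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
Put $\iota:=\sqrt{(1+\omega)(k+\log(1/\delta))/N}$, so that
$\iota\le\eta\omega\rho/\bs^2\le\eta^2$. For $0\le t\le4\omega$, the vector
$\theta=tm_i$ satisfies the hypotheses of Lemmas~\ref{lem:tilt}
and~\ref{lem:second}. For $t\le2\omega$, Lemma~\ref{lem:tilt} and
\eqref{eq:phi} give
\[
\frac{\E e^{-2ty_i}}{(\E e^{-ty_i})^2}\le Ce^{\phi(2ts_i)-2\phi(ts_i)}
\le C(1+\omega).
\]
By Lemma~\ref{lem:mean}, the relative error of $\hat\E e^{-ty_i}$ is
$O(\iota)$. This proves the first part.

Let $p:=y-y'$ and $q:=(y-y')^2-(y''-y')^2$. For a unit vector $v\in\R^k$, put
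$A:=M^\top\diag(v)M$, so that $\|A\|_F\le4$. In canonical coordinates,
\[
\ip{v,p}=\ip{M^\top v,Y-Y'},\qquad
\ip{v,q}=Y^\top AY-Y''^\top AY''-2(Y-Y'')^\top AY' .
\]
Apply Lemma~\ref{lem:second} to $Y$ with
$\theta\in\{\omega m_i,2\omega m_i\}$, and to $Y'$ and $Y''$ with $\theta=0$.
This yields
\[
\E_\theta\ip{v,p}^2\le C\bs^2,\qquad \E_\theta\ip{v,q}^2\le C\bs^4 .
\]
With $\theta=\omega m_i$, these bounds show that the tilted means $\bar p$
and $\bar q$ have norms $O(\bs)$ and $O(\bs^2)$. With $\theta=2\omega m_i$,
they show that $\Omega_ip/\E\Omega_i$ and $\Omega_iq/\E\Omega_i$ have
covariances at most $C(1+\omega)\bs^2I$ and $C(1+\omega)\bs^4I$.

By Lemma~\ref{lem:mean} and the first part, the ratio estimates in Step~3
satisfy $|\hat p-\bar p|\le C\bs\iota$ and $|\hat q-\bar q|\le C\bs^2\iota$.
Since $|\hat p^2-\bar p^2|\le|\hat p-\bar p|\,|\hat p+\bar p|$, we conclude
that $|\hat D^{(i)}-D^{(i)}|\le C\bs^2\iota\le C\eta\omega\rho$.
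\end{proof}

\subsection{Reconstruction Accuracy}\label{app:rec}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Call the set $S'$. By \eqref{eq:facet}, the point $\lambda-\one$ violates its
$i$-th constraint only if $\lambda_i<|b_i|+2|\ip{u_i,\nu}|$. This has
probability at most $3r$, because $\lambda_i$ is independent of $\nu$ and has
density at most one. So $\vol(S_0\cap S')\ge(1-3kr)\vol S_0$.

It remains to bound $\vol S'$. Let $G$ have rows $u_i+b_i\one/k$. Then
\[
S'+\one=\{x:\ip{\one,x}=k,\ (I+G)x\ge0\}.
\]
The rows of $G$ have norm at most $2r$, so its nuclear norm and
$|G^\top\one|$ are at most $2kr$. Hence $\log\det(I+G)=O(kr)$, and
$p:=(I+G)^{-\top}\one$ satisfies $|p-\one|\le Ckr$. The map $I+G$ carries
$S'+\one$ onto $\{x\ge0:\ip{p,x}=k\}$, which is a simplex. Comparing the
volumes of the cones with apex $0$ over these sets gives
\[
\frac{\vol S'}{\vol S_0}=\frac1{\det(I+G)\prod_jp_j}.
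\]
Since $G\one=b$, the equation $(I+G)^\top p=\one$ implies
$\sum_j(p_j-1)=-\ip{b,p}=O(kr)$. Therefore $\sum_j\log p_j=O(kr)$, and the
ratio of volumes is $1+O(kr)$.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{The proof of Lemma~\ref{lem:sep}}

\begin{proof}
Let $g_i:=O^\top O'\pi_i-\pi_i$, so that $\ell=\sum_i|g_i|$. The two
simplices have equal volume, so their distance is $\Pr(\bigcup_iF_i)$, where
$F_i:=\{\lambda_i+\ip{g_i,\lambda-\one}<0\}$. Indices with $g_i=0$ can be
dropped.

Write $g_i=u+a\pi_i$ with $u\in H_i$. Since $|\pi_i+g_i|=|\pi_i|$, we have
$|a|\le|g_i|^2$ and $|u|\ge|g_i|/2$. By \eqref{eq:facet},
\begin{equation}\label{eq:viol}
\lambda_i+\ip{g_i,\lambda-\one}=\lambda_i+a(\lambda_i-1)+R\ip{u,\nu}.
\end{equation}
By Lemma~\ref{lem:lc}, $\ip{u,\nu}\le-c_1|g_i|$ with probability at least
$c_1$, for an absolute constant $c_1$. Independently,
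$\lambda_i\le c_1|g_i|/4$ with probability at least $c|g_i|$, and then
$R\ge1$. Together these events imply $F_i$. So $\Pr(F_i)\ge c|g_i|$.

Now let $i\ne j$. As in \eqref{eq:facet}, $\lambda-\one=R'\nu'+h$. Here
$\nu'$ is the centered Dirichlet vector on the other $k-2$ coordinates,
$0\le R'\le2$, and $|h|\le C(1+\lambda_i+\lambda_j)$. The pair
$(\lambda_i,\lambda_j)$ is independent of $\nu'$ and has density at most one.
Put
\[
\psi:=1+|\ip{g_i,\nu'}|/|g_i|+|\ip{g_j,\nu'}|/|g_j| .
\]
On $F_i\cap F_j$ we have $\lambda_l\le C|g_l|(\psi+\lambda_i+\lambda_j)$ for
$l=i,j$. Adding the two inequalities gives $\lambda_i+\lambda_j\le\psi$, and
hence $\lambda_l\le C|g_l|\psi$. So
$\Pr(F_i\cap F_j)\le C|g_i||g_j|\,\E\psi^2\le C|g_i||g_j|$. By Bonferroni's
inequality, the union has probability at least $c\ell-C\ell^2$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:kl}}

\begin{proof}
Write $t_-=\max\{-t,0\}$, and let
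$q(x):=\exp(-\sum_i(1+x_i)_-/\rho)/\mathcal Z$ on $H$. The numerator is the
probability that $1+x_i+\rho Z_i\ge0$ for all $i$, where the $Z_i$ are
independent standard exponentials. These inequalities define a translated
dilate of $S_0$. Hence
\[
\frac{\mathcal Z}{\vol S_0}=\E\Bigl(1+\frac\rho k\sum_iZ_i\Bigr)^d
\le\E e^{\rho\sum_iZ_i}=(1-\rho)^{-k}.
\]
If $X=O(\lambda-\one)$, then $1+X_i$ has the form \eqref{eq:viol}, with
$g_i=O^\top\pi_i-\pi_i$ of norm at most $\rho$. So
$1+X_i\ge\lambda_i/2-\psi$, where $\psi:=|a|+2|\ip{u,\nu}|$ is independent of
$\lambda_i$. Integrating over $\lambda_i$ gives
$\E(1+X_i)_-\le\E\psi^2\le C\rho^2$. The divergence equals
$\log(\mathcal Z/\vol S_0)+\sum_i\E(1+X_i)_-/\rho$, which is at most
$Ck\rho$.
\end{proof}

\subsection{The proof of Lemma~\ref{lem:hell}}

We begin with the plane.

\begin{lemma}\label{lem:tri}
Let $X$ be uniform on a fixed equilateral triangle centered at the origin,
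and let $Y=X+N(0,s^2I_2)$. The Fisher information $J(s)$ of $Y$ about the
angle of rotation of the triangle is at most $C/(s+s^6)$.
\end{lemma}

\begin{proof}
Let $\gamma_s$ be the noise density, $p$ the density of $Y$, and $x^\perp$
the rotation of $x$ by a right angle. The derivative of the density in the
angle is $\dot p(y)=-\E\ip{X^\perp,\nabla\gamma_s(y-X)}$.

Suppose $s\le1$. Let $\chi(x)$ be the minimum of $1$ and $s^{-1}$ times the
distance from $x$ to the boundary of the triangle. Split $x^\perp$ as
$\chi x^\perp+(1-\chi)x^\perp$. The first field vanishes on the boundary and
has divergence $\ip{\nabla\chi,x^\perp}$. Integrating it by parts gives
\[
\frac{\dot p(Y)}{p(Y)}=\E\Bigl[(1-\chi(X))\frac{\ip{X^\perp,Y-X}}{s^2}
-\ip{\nabla\chi(X),X^\perp}\ \Big|\ Y\Bigr].
\]
The integrand vanishes unless $X$ is within $s$ of the boundary, an event of
probability $O(s)$. Given $X$, its second moment is $O(s^{-2})$. By Jensen's
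inequality, $J(s)\le C/s$.

Suppose $s\ge1$. Put $y=sz$ and $w:=e^{-|X|^2/2s^2}$. Then
\[
\frac{p(y)}{\gamma_s(y)}=\E\bigl[we^{\ip{X,z}/s}\bigr]\ge c,\qquad
\frac{\dot p(y)}{\gamma_s(y)}=\frac1s\,\E\bigl[w\ip{X^\perp,z}e^{\ip{X,z}/s}\bigr],
\]
where the inequality is Jensen's. By the threefold symmetry, $\E[wX]=0$ and
$\E[wXX^\top]$ is a multiple of the identity. So the first two terms of the
exponential series contribute nothing to $\dot p$. It follows that
$|\dot p|/\gamma_s\le C|z|^3e^{C|z|}/s^3$, and
$J(s)=\int\dot p^2/p\le Cs^{-6}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
For a skew-symmetric operator $B$ on $H$, let $\mathcal I(B)$ be the Fisher
information of the family $t\mapsto p_{e^{tB}}$. It does not depend on $t$,
because the noise is spherical. It is a quadratic form in $B$, invariant
under permutations of the $k$ coordinates. The symmetric group acts
irreducibly on $\Lambda^2H$ \citep[Proposition~3.12]{FH91}. By Schur's lemma,
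$\mathcal I(B)=\mathcal I_0\|B\|_F^2$ for a scalar $\mathcal I_0$.

To bound $\mathcal I_0$, let $B$ generate the rotations of the plane
$V:=\{x\in H:x_j=0\text{ for }j>3\}$. Condition on
$\lambda_4,\dots,\lambda_k$. The component of $X$ orthogonal to $V$ is then
fixed. Its component in $V$ is uniform on a centered equilateral triangle,
dilated by $r:=\lambda_1+\lambda_2+\lambda_3$. Revealing
$\lambda_4,\dots,\lambda_k$ can only increase the Fisher information. With
$s^2=\sigma^2k/(k+1)$, Lemma~\ref{lem:tri} gives
\[
\mathcal I(B)\le\E J(s/r)\le C\min\Bigl\{\frac{\E r}s,\frac{\E r^6}{s^6}\Bigr\}
\le\frac C{\sigma+\sigma^6}.
\]

Finally, write $O^\top O'=e^B$ with $\|B\|_F\le\frac\pi2\|O-O'\|_F$. The
curve $t\mapsto\sqrt{p_{Oe^{tB}}}$, for $0\le t\le1$, has constant speed
$\frac12\sqrt{\mathcal I(B)}$ in $L^2$. The claim follows.
\end{proof}

\section{Moment and Tail Inequalities}

\begin{lemma}[Log-concave variables; see \citet{CW01,LV07}]\label{lem:lc}
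Let $Z$ be a log-concave random vector in any dimension. For a polynomial $f$
of degree at most two and $p\ge2$, $\|f(Z)\|_p\le C_p\|f(Z)\|_2$, where $C_p$
depends only on $p$. If $Z$ is real, with mean zero and variance one, then
$\E e^{c|Z|}\le2$ and $\Pr(Z\le-c)\ge c$.
\end{lemma}

\begin{lemma}[Matrix Gaussian series; Theorem~4.6.1 in \citet{Tropp15}]\label{lem:series}
For symmetric $d\times d$ matrices $A_a$ and independent standard normals
$g_a$,
\[
\E\Bigl\|\sum_ag_aA_a\Bigr\|\le\Bigl(2\log(2d)\,\Bigl\|\sum_aA_a^2\Bigr\|\Bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Mean estimation; \citet{Hopkins20}]\label{lem:mean}
There is a polynomial time algorithm with the following guarantee. It is
given $\delta\in(0,1/2)$ and $N\ge C\log(1/\delta)$ independent copies of a
random vector $Z$ with finite covariance. With probability at least
$1-\delta$, its output $\hat\E Z$ satisfies
\[
|\hat\E Z-\E Z|\le C\sqrt{\frac{\tr\Cov(Z)+\|\Cov(Z)\|\log(1/\delta)}N}.
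\]
\end{lemma}

\end{document}
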